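# Multivariate distribution and density estimation as a regression problem of transport ranks: rates and saturation on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Match a sample optimally with an independent reference sample of the same size $n$, and regress the matched points on the observations. This extends regression on order statistics to dimension $d$, and it estimates an optimal transport map. We study the procedure on the flat torus, for a nondegenerate map of Hölder smoothness $\alpha>2$ between positive densities of smoothness $\alpha-1$. For $d\ge3$, the Nadaraya–Watson estimator, with a suitable higher-order kernel and the best small bandwidth above $n^{-1/d}\log n$, has worst-case quadratic risk of exact order
$$n^{-2\alpha/(2\alpha+d-2)}+n^{-4/d}.$$
It therefore attains the minimax rate if and only if $\alpha(d-4)\le 2(d-2)$. In this range, with a uniform reference, its Jacobian estimates the density at the minimax rate. For $d=2$ both estimators are optimal up to a logarithm. The term $n^{-4/d}$ comes from the model itself: for $d\ge3$ and a uniform reference, the regression function misses the transport map by the exact order $n^{-2/d}$ at every non-uniform distribution in the class. The proofs start from two finite-sample facts. Optimal matching produces multivariate spacings with exactly the law of uniform spacings, and its leave-one-out innovations are negatively correlated.

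*2020 Mathematics Subject Classification.* 62G07, 62G08, 62G20, 62G30, 49Q22.

*Key words and phrases.* Multivariate ranks, optimal matching, spacings, Nadaraya–Watson estimator, correlated errors, saturation.

## 1. Introduction and outline

Faugeras (2026) estimates a univariate distribution function by regressing $i/(n+1)$ on the order statistic $X_{(i)}$, and estimates the density by differentiating the fit. The errors of this regression have a known law and are uniformly $O_p(n^{-1/2})$. Among the possible substitutes for sorting in higher dimension, he lists optimal transport.

This substitute leads to a simple procedure: solve one assignment problem, then apply a regression smoother to the matched pairs. Hütter and Rigollet (2021) use the same two steps as a practical heuristic for estimating smooth transport maps. For $d\geq 3$, however, the errors are of size $n^{-1/d}$, and each of them depends on the whole sample. A bound on their size gives only the quadratic risk $n^{-2/d}$, however smooth the map. The question is how far these errors cancel when they are averaged.

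We answer it on the torus, for smoothness $\alpha>2$ and densities bounded below. For $d\ge3$, the variance of a local average of the errors is as small as the minimax rate requires. Its mean is of order at most $n^{-2/d}$, and this order is attained. Regression on ranks is thus rate-optimal for every $\alpha>2$ in dimensions three and four. From dimension five on, it is rate-optimal exactly up to
$$\alpha^*=2+\frac4{d-4}.$$

Section 2 sets up the regression model, describes the exact structure of its errors and reviews related work. Section 3 contains the asymptotic results. Section 4 concludes, Appendix A lists some open questions, and Appendix B contains the proofs.

## 2. Multivariate distribution estimation as a regression problem

### 2.1. Basic regression framework

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, $d\ge2$. Functions and measures on $\mathbb T$ are identified with periodic ones on $\mathbb R^d$. Integrals and $L^p$ norms are taken over one period.

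A *transport* from $\mu$ to $\lambda$ is a map $y:\mathbb R^d\to\mathbb R^d$ that pushes $\mu$ onto $\lambda$ and for which $y-\mathrm{id}$ is periodic. If $\mu$ has a density, there is a $\mu$-a.e. unique transport minimizing $\frac12\int|y(x)-x|^2d\mu$. It is the only transport of the form $F_\lambda=\nabla\varphi_\lambda$ with $\varphi_\lambda$ convex and $\varphi_\lambda-|x|^2/2$ periodic (Cordero-Erausquin, 1999; McCann, 2001).

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ and density $f$. Let $\nu$ be a reference law with density $f_0$, and write
$$F=F_\nu=\nabla\varphi,\qquad Q=F^{-1}.$$
When $\nu$ is uniform, $F$ and $Q$ are the transport distribution and quantile functions of $\mu$, and $f=\det\nabla F$.

The latent variables $F(X_i)$ form a sample from $\nu$ that is optimally matched with the $X_i$. We replace them by an observable sample with the same property. Let $V_1,\dots,V_n$ be i.i.d. from $\nu$ and independent of the $X_i$. Match the two samples so as to minimize the sum of the costs $\kappa(x,v)=\frac12\mathrm{dist}_{\mathbb T}(x,v)^2$. The *rank* $Y_i\in\mathbb R^d$ is the representative of the partner of $X_i$ that is closest to $X_i$. Our model is
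$$Y_i=F(X_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The law $\nu$ need not be known, so (1) also covers the estimation of a transport map from two samples.

**Remark 1.** If $\nu$ is known, one may average over the reference sample and use $\bar Y_i=\mathrm E[Y_i\mid X_1,\dots,X_n]$. On the real line, with $\nu$ uniform on $[0,1]$, this gives $X_{(i)}$ the response $i/(n+1)$, which is the model of Faugeras (2026). The results of Section 3 also hold for the $\bar Y_i$. The upper bounds follow by Jensen's inequality, and the saturation bounds involve only expectations that averaging leaves unchanged.

### 2.2. Exact structure of the errors

In this subsection $n\geq2$, the reference points are fixed and distinct, and $\mu$ is any law with a density. Both statements hold, with the same proofs, for the quadratic cost on $\mathbb R^d$.

Let $b_k$ be the least cost of matching $X_1,\dots,X_{n-1}$ with the reference points other than $V_k$. Up to null sets, the last observation is matched with $V_k$ exactly when it falls in the cell
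$$C_k=\{x:\ \kappa(x,V_k)+b_k\le\kappa(x,V_l)+b_l\ \text{ for all }l\}. \tag{2}$$
On the line, these cells are the intervals between consecutive order statistics.

**Theorem 2.1 (Multivariate spacings).** *The vector $(\mu(C_1),\dots,\mu(C_n))$ is uniformly distributed on the probability simplex.*

The map sending each $C_k$ to $V_k$ is the gradient of the convex function $|x|^2/2-\min_k\{\kappa(x,V_k)+b_k\}$. Consequently
$$Y_n=F_\lambda(X_n),\qquad \lambda=\sum_{k=1}^nD_k\delta_{V_k}, \tag{3}$$
where $D$ is uniform on the simplex and independent of $X_n$, and also of the $V_k$ when these are random. This describes a single error. The next result controls their dependence.

**Proposition 2.2 (Negative correlation).** *Let $\phi(x,y)$ be bounded, measurable and invariant under simultaneous integer translations. Put $\zeta_i=\phi(X_i,Y_i)$ and $\bar\zeta_i=\mathrm E[\zeta_i\mid X_j,\ j\ne i]$. Then*
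$$\mathrm E[(\zeta_i-\bar\zeta_i)(\zeta_j-\bar\zeta_j)]\le0\qquad\text{for } i\ne j .$$

### 2.3. Related works

- Transport ranks were developed by Chernozhukov et al. (2017) and Hallin et al. (2021). The minimax exponent $2\alpha/(2\alpha+d-2)$ is due to Hütter and Rigollet (2021). Manole et al. (2024) attain it on the torus by smoothing the two samples first and then solving a continuous transport problem.

- Estimators built on the discrete matching are analysed by Deb, Ghosal and Sen (2021) and Manole et al. (2024). Kim, Kong and Kim (2026) prove a nearly minimax bound for a neural network fitted to barycentric responses. To our knowledge, the quadratic risk bounds available for such estimators stop at the order $n^{-2/d}$, the minimax rate for Lipschitz maps.

- Goldman and Huesmann (2022), building on Goldman, Huesmann and Otto (2021), describe the averaged displacement between a uniform sample and Lebesgue measure for $d=2,3$. They point out that their estimates do not suffice for $d>3$. Kono (2026) obtains central limit theorems for transport functionals for $d=2,3$. González-Sanz, Mordant and Sheng (2026) obtain fast rates and a limit theorem for empirical potentials.

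- Theorem 2.1 says that the cells (2) are statistically equivalent blocks in the sense of Tukey (1947). This partition is used for conformal prediction by Ndiaye (2025). We know of no earlier statement of the joint law of its masses. Spanning trees in the assignment problem are classical (Balinski, 1985), and our counting argument is close to the study of degree vectors in Postnikov (2009).

- Several analytic devices are borrowed. Lemma B.2 uses the compactness method of Avellaneda and Lin (1987) to prove a displacement bound of the kind known for uniform densities from Goldman, Huesmann and Otto (2021). Combining a spectral gap with elliptic estimates is standard in stochastic homogenization (Gloria and Otto, 2011). Inequality (17) adapts the translation estimate for finite volume schemes (Eymard, Gallouët and Herbin, 2000).

## 3. The Nadaraya–Watson estimate

### 3.1. Preliminaries

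We write $C^s$ for the Hölder space of order $s$. For integer $s$, this means that the derivatives of order $s-1$ are Lipschitz.

**Definition 3.1.** For $\alpha>2$, the class $\mathcal C(\alpha,L)$ consists of the pairs $(\mu,\nu)$ on $\mathbb T$ such that
$$f,f_0\ge1/L,\qquad \nabla F\succeq I/L,\qquad \|f\|_{C^{\alpha-1}},\ \|f_0\|_{C^{\alpha-1}},\ \|F-\mathrm{id}\|_{C^\alpha}\le L .$$

Let $K$ be a smooth even kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. We assume that its Fourier transform satisfies $\widehat K\le1$. For instance, take $\widehat K=1-(1-\widehat\eta)^m$, with $m$ large and $\eta$ a smooth even probability density of small support. Let $K_h$ be the periodization of $h^{-d}K(\cdot/h)$.

Since $F-\mathrm{id}$ is periodic, we smooth the displacements:
$$\hat F_h(x)=x+\frac{\sum_{i}K_h(x-X_i)(Y_i-X_i)}{\sum_iK_h(x-X_i)}. \tag{4}$$
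If the denominator is smaller than $1$ somewhere, we set $\hat F_h=\mathrm{id}$. Put
$$r=\begin{cases}n^{-1/d},&d\ge3,\\ (\log n/n)^{1/2},&d=2,\end{cases}\qquad v(h)=\begin{cases}h^{2-d},&d\ge3,\\ \log(1/h),&d=2.\end{cases}$$
We consider bandwidths in the range
$$r\log n\le h\le h_0, \tag{5}$$
where $h_0$ is a small constant. From now on $n$ is large. Unless stated otherwise, constants depend only on $d,\alpha,L$ and the kernels. The Lebesgue average over a ball $B$ is written $\operatorname{avg}_B$.

### 3.2. Asymptotic analysis

The regression function of model (1) is $m_n(x)=\mathrm E[Y_1\mid X_1=x]$. The first theorem gives its distance from $F$.

**Theorem 3.2 (Mean of the errors).** *Let $(\mu,\nu)\in\mathcal C(\alpha,L)$.*

*i) For $r\le h\le h_0$,*
$$\Big\|x\mapsto\operatorname{avg}_{B(x,h)}|m_n-F|\Big\|_2\le Cr^2 .$$
*In particular, $\|m_n-F\|_1\le Cr^2$.*

*ii) Suppose that $d\ge3$, that $\nu$ is uniform and that $\mu\neq\nu$. There is $c_\mu>0$ such that, for $n\ge n_0(\mu)$,*
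$$\beta_n:=\mathrm E\big[(X_1-F(X_1))\cdot\epsilon_1\big]\ge c_\mu n^{-2/d}.$$
*Hence $\|m_n-F\|_1$ is of exact order $n^{-2/d}$.*

**Theorem 3.3 (Fluctuations of the errors).** *Let $(\mu,\nu)\in\mathcal C(\alpha,L)$, let $J$ be a Lipschitz function supported in the unit ball, and let $h$ satisfy (5). Then, for each coordinate $j$,*
$$\int\operatorname{Var}\Big(\frac1n\sum_{i=1}^nJ_h(x-X_i)\,\epsilon_{i,j}\Big)dx\le C\,\frac{v(h)}n .$$

Together, these results give the risk of (4).

**Theorem 3.4.** *Let $h$ satisfy (5).*

*i) Uniformly over $\mathcal C(\alpha,L)$,*
$$\mathrm E\|\hat F_h-F\|_2^2+h^2\,\mathrm E\|\nabla\hat F_h-\nabla F\|_2^2\le C\Big(h^{2\alpha}+\frac{v(h)}n+r^4\Big).$$

*ii) If $d\ge3$, $\nu$ is uniform and $f(x)=1+\frac12\cos(2\pi x_1)$, then*
$$\mathrm E\|\hat F_h-F\|_2^2\ge cn^{-4/d},$$
*with $c>0$ independent of $h$.*

**Corollary 3.5.** *Let $d\ge3$ and $\alpha>2$, and let $L$ be large enough in terms of $d$ and $\alpha$. With the infimum taken over (5),*
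$$\inf_h\ \sup_{\mathcal C(\alpha,L)}\mathrm E\|\hat F_h-F\|_2^2\asymp n^{-2\alpha/(2\alpha+d-2)}+n^{-4/d}.$$
*This is the minimax rate if and only if $\alpha(d-4)\le2(d-2)$. Both statements remain true if $\nu$ is fixed to be uniform.*

Three comments are in order.

i) For $d=2$, Theorem 3.4 gives the rate $\log n/n$, which is within a logarithm of the parametric lower bound.

ii) The critical smoothness $\alpha^*$ equals $6$ for $d=5$, $4$ for $d=6$ and $3$ for $d=8$. It exceeds $2$ in every dimension.

iii) Unlike the usual saturation of positive kernels, this saturation is not cured by raising the order of the kernel. Nor is it special to kernels. In the setting of Theorem 3.2 ii), fit the displacements by least squares on any linear space containing $F-\mathrm{id}$. The normal equations show that the fitted ranks $\hat Y_i$ satisfy
$$\mathrm E\,\frac1n\sum_i(X_i-F(X_i))\cdot(\hat Y_i-F(X_i))=\beta_n .$$
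Their mean squared error is therefore at least of order $n^{-4/d}$, even in a correctly specified one-parameter regression.

### 3.3. Density estimation

**Corollary 3.6.** *Let $\nu$ be uniform, $h=n^{-1/(2\alpha+d-2)}$ and $\hat f=\det\nabla\hat F_h$. If $d\ge3$ and $\alpha(d-4)\le2(d-2)$, then, uniformly over $(\mu,\nu)\in\mathcal C(\alpha,L)$,*
$$\mathrm E\|\hat f-f\|_2^2\le Cn^{-2(\alpha-1)/(2(\alpha-1)+d)}.$$
*For $d=2$ the same bound holds with an additional factor $\log n$.*

This is the classical minimax rate for densities of smoothness $\alpha-1$.

## 4. Conclusion

Regression on order statistics extends to higher dimension through optimal matching, and the spacings keep their univariate law. On the torus, for $\alpha>2$ and $d\ge3$, averaging reduces the errors as efficiently as the minimax rate allows, down to a floor of order $n^{-2/d}$. This floor is at most $n^{-1/2}$ precisely when $d\le4$, which explains the change of behaviour in dimension five.

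## Appendix A. Supplementary discussions and perspectives

Our asymptotic results use the absence of a boundary and an i.i.d. reference sample. In particular, Lemma B.3 relies on the invariance of that sample under flows preserving $\nu$. Domains with boundary, deterministic grids and unequal sample sizes are not covered.

Two further questions remain open here. We have not shown that $n^{2/d}(m_n-F)$ converges, which would allow a bias correction by extrapolation in $n$. And the condition in Corollary 3.6 is only proved sufficient for the density, whereas it is also necessary for the map.

## Appendix B. Proofs

### B.1. The finite-sample results

Call a cost matrix *generic* if the alternating sum of the costs along every cycle of the complete bipartite graph is nonzero. For $v\ne v'$, the function $\kappa(\cdot,v)-\kappa(\cdot,v')$ is piecewise affine with nonzero gradient. Hence $(\kappa(X_i,V_k))$ is almost surely generic.

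For a generic matrix, optimal matchings are unique. Moreover, for any prices $b$, the graph joining each row $i$ to the minimizers of $k\mapsto\kappa_{ik}+b_k$ has no cycle.

**Lemma B.1.** *Consider a generic matrix with $m$ rows and $m+1$ columns. Let $b_k$ be the cost of the optimal matching that omits column $k$. Then each row has exactly two minimizers, and these pairs are the edges of a spanning tree on the columns. The optimal matching omitting $k$ assigns each edge to its endpoint farther from $k$.*

*Proof.* The number $\min_k(\kappa_{ik}+b_k)$ is the optimal cost of the square problem in which row $i$ appears twice. The two columns assigned to the two copies are both minimizers. The graph of minimizers thus has $2m+1$ vertices, at least $2m$ edges and no cycle. It is therefore a tree in which every row has degree two. The matching described in the statement gives each row one of its minimizers, so it is optimal. ∎

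*Proof of Theorem 2.1.* Draw $n-1+m$ independent points from $\mu$. Each subset $I$ of $n-1$ points defines prices $b^I$ and a tree on the reference points. Each of the other $m$ points has a single minimizer, since a second one would close a cycle. Let $N^I_k$ be the number of these points whose minimizer is $k$.

We claim that $I\mapsto N^I$ is injective. Let $I\ne I'$. The vector $b^{I'}-b^I$ is not constant, because $I$ is the set of points having two minimizers for $b^I$. Let $S$ be the proper subset of indices on which this vector is maximal. If a point has a $b^{I'}$-minimizer in $S$, then all its $b^I$-minimizers lie in $S$. A spanning tree has at least $|S|$ edges meeting $S$, and at most $|S|-1$ edges inside $S$. Counting points, we obtain
$$\sum_{k\in S}N^{I'}_k+|S|\le\sum_{k\in S}N^I_k+|S|-1,$$
which proves the claim.

There are $\binom{n-1+m}{n-1}$ subsets $I$, and equally many vectors of $n$ nonnegative integers with sum $m$. The map is thus a bijection. By exchangeability, $N^{\{1,\dots,n-1\}}$ is uniform on these vectors. Divide by $m$ and let $m\to\infty$. The law of large numbers gives the result. ∎

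*Proof of Proposition 2.2.* Add an independent observation $X_0$ and condition on $X_3,\dots,X_n$. For some function $A$ we then have $\zeta_1=A(X_1,X_2)$ and $\zeta_2=A(X_2,X_1)$.

Apply Lemma B.1 with the reference points as rows. They become the edges of a tree on $X_0,\dots,X_n$. When one observation is omitted, every other observation is matched with its first edge towards the omitted one.

Thus $A(X_1,X_2)\ne A(X_1,X_0)$ requires that $X_1$ lie on the path from $X_0$ to $X_2$. Likewise, $A(X_2,X_1)\neq A(X_2,X_0)$ requires that $X_2$ lie on the path from $X_0$ to $X_1$. These two events are incompatible, so
$$\big(A(X_1,X_2)-A(X_1,X_0)\big)\big(A(X_2,X_1)-A(X_2,X_0)\big)=0 .$$
Write the Hoeffding decomposition $A(x,x')=A_0+A_1(x)+A_2(x')+A_{12}(x,x')$. Taking expectations above gives
$$\mathrm E[A_2(X_0)^2]+\mathrm E[A_{12}(X_1,X_2)A_{12}(X_2,X_1)]=0 .$$
Since $\zeta_1-\bar\zeta_1=A_1(X_1)+A_{12}(X_1,X_2)$, the second term is the conditional covariance of the two innovations. It is nonpositive. ∎

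### B.2. Two lemmas on the random map

Let $\lambda$ be as in (3), with the $V_k$ i.i.d. from $\nu$. In the variable $z=F(x)$, put
$$y(z)=F_\lambda(Q(z)),\qquad e(z)=y(z)-z,\qquad u=(\varphi_\lambda-\varphi)\circ Q,\qquad a=f_0(\nabla Q)^{-1}.$$
Then $|e|\le\sqrt d$, $\nabla u=\nabla Q\,e$ and $f_0e=a\nabla u$. The matrix $a$ is symmetric, uniformly elliptic and bounded in $C^{1+\gamma}$ for some $\gamma>0$. By (3),
$$m_n-F=\bar e\circ F,\qquad\text{where }\bar e=\mathrm Ee .$$
Suprema of $|e|$ are taken over the points where it is defined. We denote by $\theta_1,\dots,\theta_d$ the coordinate vectors, and by $\eta_s$ a smooth, even, nonnegative mollifier of radius $s$.

We need three elementary facts. First, $y$ pushes $\nu$ onto $\lambda$, so for $g\in C^2(\mathbb T)$,
$$\int g\,d(\lambda-\nu)=\int a\nabla g\cdot\nabla u\,dz+\int_0^1(1-s)\int\nabla^2g(z+se)[e,e]\,d\nu\,ds. \tag{6}$$

Second, testing the positive measure $\Delta\varphi_\lambda$ against a cutoff function gives
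$$\Delta\varphi_\lambda(B(x,t))\le Ct^d\Big(1+t^{-1}\sup_{B(x,2t)}|F_\lambda-F|\Big). \tag{7}$$

Third, let $G(x,y')=\varphi_\lambda(x)+\varphi_\lambda^*(y')-x\cdot y'\ge0$, where the star denotes convex conjugation. This function differs from $\frac12|x-y'|^2$ by periodic functions of $x$ and of $y'$ separately. Its integral along any transport from $\mu$ to $\lambda$ is therefore the excess cost of that transport. Convexity gives, for every $w$,
$$w\cdot(y'-F_\lambda(x))\le G(x,y')+\varphi_\lambda(x+w)+\varphi_\lambda(x-w)-2\varphi_\lambda(x).$$
Let $\Delta_s(x)$ be the sum of these second differences over $w=s\theta_1,\dots,s\theta_d$. Then
$$s|y'-F_\lambda(x)|\le\sqrt d\,\big(G(x,y')+\Delta_s(x)\big), \tag{8}$$
$$\int\Delta_s=ds^2,\qquad \int_{B(x,t)}\Delta_s\le s^2\,\Delta\varphi_\lambda(B(x,t+s)). \tag{9}$$

**Lemma B.2.** *For all $z_0$ and $t\ge r$,*
$$\mathrm P\Big(\sup_{B(z_0,t)}|e|\ge t\Big)\le C\exp\big(-c(t/r)^d\big).$$

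In particular, for fixed $C_1$, every moment of $r^{-1}\sup_{B(z_0,C_1r)}|e|$ is bounded. By a union bound, the events $\|e\|_\infty>r\log n$ and $\max_i|\epsilon_i|>r\log n$ have probability $O(n^{-p})$ for every $p$.

*Proof.* *Step 1: choice of a scale.* Suppose that the event occurs. Choose $z_1$ at which $|e(z)|^4/(|e(z)|+|z-z_0|)$ is at least half its supremum, and put $\rho=|e(z_1)|$. The supremum is at least $t^3/2$, so $\rho\ge t/2$ and $|z_1-z_0|\le4\rho^4/t^3$. Moreover, for all $z$,
$$|e(z)|^4\le2\rho^3\big(|e(z)|+|z-z_1|+\rho\big).$$
Let $s$ be the power of two with $s\le\rho<2s$, and let $\bar z$ be a point of $s\mathbb Z^d$ nearest to $z_1$. Then
$$\sup_{B(\bar z,\sqrt d\,s)}|e|\ge s,\qquad |e(z)|\le C_0s\,(1+|z-\bar z|/s)^{1/4}\quad\text{for all }z. \tag{10}$$
Here $t/4\le s\le\sqrt d$, and for each $s$ there are at most $C(s/t)^{3d}$ possible points $\bar z$. It suffices to show that, for fixed $(\bar z,s)$, the event (10) has probability at most $C\exp(-c(s/r)^d)$.

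*Step 2: test functions.* For $\ell\le1/4$, let $g_j$ be a periodic solution of $\operatorname{div}(a\nabla g_j)=\partial_j\eta_\ell(\cdot-\bar z)$. For a suitable additive constant,
$$|\nabla^kg_j(z)|\le C\big(\ell+\mathrm{dist}_{\mathbb T}(z,\bar z)\big)^{1-d-k},\qquad k=0,1,2. \tag{11}$$
Indeed, the energy estimate gives $\|\nabla g_j\|_2\le C\ell^{-d/2}$. If a field $\xi$ vanishes on $B(\bar z,R)$, $R\ge2\ell$, and $\operatorname{div}(a\nabla w)=\operatorname{div}\xi$, then the interior gradient estimate gives
$$\Big|\int\xi\cdot\nabla g_j\Big|=\Big|\int\eta_\ell(\cdot-\bar z)\,\partial_jw\Big|\le CR^{-d/2}\|\xi\|_2 .$$
So the $L^2$ norm of $\nabla g_j$ outside $B(\bar z,R)$ is at most $CR^{-d/2}$. Interior Schauder estimates now give (11) for $k=1,2$, and integration gives $k=0$.

Take $\ell=Ms$, with $M$ a large constant. Under (10) we have $|e(z)|\le\frac12(\ell+|z-\bar z|)$. Hence (6), (10) and (11) yield
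$$|\eta_{Ms}*\partial_ju(\bar z)|\le\Big|\int g_j\,d(\lambda-\nu)\Big|+CsM^{-1/2}. \tag{12}$$

*Step 3: a deterministic alternative.* We claim that, for $M$ large, there is a dyadic $\delta>0$ such that (10) implies one of the following:

(a) $|(\lambda-\nu)(P)|>\delta|P|$ for some dyadic cube $P$ of side $\delta s$ meeting $B(\bar z,s/\delta)$;

(b) $Ms\le1/4$ and $|\int g_j\,d(\lambda-\nu)|>\delta s$ for some $j$.

Suppose not, and take counterexamples with $\delta\to0$. Along a subsequence, $f$, $f_0$, $F$ and $\nabla F$ converge uniformly, and $s$ converges.

If the limit of $s$ is positive, the failure of (a) gives $\lambda-\nu\to0$ weakly. By uniqueness of the optimal transport, $\varphi_\lambda$ and $\varphi$ have the same limit up to constants. Gradients of convex functions converge locally uniformly when the limit is continuously differentiable. Thus $e\to0$ uniformly, contrary to (10).

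If $s\to0$, put $\bar x=Q(\bar z)$, and assume that $\nabla F(\bar x)\to A$ and that $f_0(\bar z)$ converges. By (10), a subsequence of the convex functions
$$x\mapsto s^{-2}\big(\varphi_\lambda(\bar x+sx)-\varphi_\lambda(\bar x)-s\bar z\cdot x\big)$$
converges to a convex function $\Phi$ with $|\nabla\Phi(x)-Ax|\le C(1+|x|)^{1/4}$. The bound (10) also keeps the preimages of compact sets bounded. Since (a) fails, $\nabla\Phi$ therefore pushes $\det A$ times Lebesgue measure onto Lebesgue measure.

The slopes belonging to the subdifferentials of two distinct points form a null set, and hence so does their preimage. It follows that $|\partial\Phi(E)|=(\det A)|E|$ for every Borel set $E$. The Jörgens–Calabi–Pogorelov theorem states that a convex function on $\mathbb R^d$ with this property is a quadratic polynomial (see Figalli, 2017, Chapter 4).

Thus $\nabla\Phi(x)=Ax+b$, and $|b|\ge1$ by the first part of (10). On the other hand, (12) and the failure of (b) give $|A^{-1}b|\le CM^{-1/2}$. For $M$ large this is a contradiction.

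*Step 4: probabilities.* Write $D_k=E_k/\sum_lE_l$ with i.i.d. standard exponential variables $E_k$. Bernstein's inequality for the variables $E_k(g(V_k)-\int g\,d\nu)$ gives
$$\mathrm P\Big(\Big|\int g\,d(\lambda-\nu)\Big|>x\Big)\le2\exp\Big(-\frac{cnx^2}{\|g\|_2^2+x\|g\|_\infty}\Big)+\exp(-cn).$$
Alternative (a) involves a bounded number of cubes. In (b), (11) gives $\|g_j\|_\infty\le Cs^{1-d}$ and $\|g_j\|_2^2\le Cv(s)$. Both alternatives therefore have probability at most $C\exp(-c(s/r)^d)$. ∎

The field $e$ varies on the scale $r$. The next lemma shows that its law varies much more slowly.

**Lemma B.3.** *Let $H(z,w)$ be continuously differentiable and periodic in $z$. Suppose that, for some $p\ge0$ and $M\in L^2(\mathbb T)$,*
$$|\nabla_wH(z,w)|\le M(z_0)(1+|w|/r)^p\qquad\text{whenever }|z-z_0|\le2r .$$
*Then, for each $j$,*
$$\Big|\mathrm E\int(\partial_{z_j}H)(z,e(z))\,dz\Big|\le C_p\,r\,\|M\|_2 .$$

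*Proof.* Let $\Theta$ be the flow of the vector field $\theta_j/f_0$ at time $t\in(0,r/L)$. It preserves $\nu$, and $|\nabla\Theta-I|\le Ct$. The image of $\lambda$ under $\Theta$ has the same law as $\lambda$. Let $\tilde y$ and $\tilde e$ be the fields associated with this image, and put $y'=\Theta^{-1}\circ\tilde y\circ\Theta$.

Both $y$ and $y'$ are transports from $\nu$ to $\lambda$. The first is optimal for the cost
$$\Psi(z,y)=\varphi^*(y)-\varphi^*(z)-Q(z)\cdot(y-z),$$
which differs from $\frac12|y-Q(z)|^2$ by periodic functions of each variable separately. The second is optimal for $\Psi'(z,y)=\Psi(\Theta z,\Theta y)$.

We have $\nabla_y\Psi=Q(y)-Q(z)$, and $Q\circ\Theta-Q$ is $Ct$-Lipschitz. Hence $|\nabla_y(\Psi-\Psi')|\le Ct|y-z|$. By the optimality of $y'$ for $\Psi'$,
$$\int G(Q(z),y')\,d\nu=\int\big(\Psi(z,y')-\Psi(z,y)\big)d\nu\le Ct\int\big(|y-z|+|y'-z|\big)|y'-y|\,dz. \tag{13}$$

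For a large constant $C_1$, define
$$\Lambda(z_0)=1+r^{-1}\sup_{B(z_0,C_1r)}(|e|+|\tilde e|).$$
Let $A(z_0)$ and $\Gamma(z_0)$ be the averages of $|y'-y|$ and of $G(Q(z),y'(z))$ over $B(z_0,r)$. By (7), (8) and (9),
$$sA\le C\Gamma+Cs^2\Lambda\qquad\text{for }s\le r .$$
Since $A\le Cr\Lambda$, we may take $s=cA/\Lambda$, which gives $A^2\le C\Lambda\Gamma$. Together with (13), this yields
$$\int\frac{A^2}\Lambda\le Ctr\int\Lambda A\le Ctr\Big(\int\frac{A^2}\Lambda\Big)^{1/2}\Big(\int\Lambda^3\Big)^{1/2}.$$
By Lemma B.2, $\mathrm E\int A^2/\Lambda\le Ct^2r^2$. Since $(\mathrm E[\Lambda^pA])^2\le\mathrm E[\Lambda^{2p+1}]\,\mathrm E[A^2/\Lambda]$, we obtain
$$\|\mathrm E[\Lambda^pA]\|_2\le C_p\,tr. \tag{14}$$

By invariance, $\mathrm E\int H(z,e(z))\,d\nu=\mathrm E\int H(\Theta z,\tilde e(\Theta z))\,d\nu$. Also $\tilde e(\Theta z)=\Theta y'(z)-\Theta z$, so
$$|\tilde e(\Theta z)-e(z)|\le C|y'-y|+Ct|e| .$$
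Averaging over balls of radius $r$ and using (14), we get
$$\Big|\mathrm E\int\big(H(\Theta z,e(z))-H(z,e(z))\big)d\nu\Big|\le C\int M\,\mathrm E[\Lambda^p(A+tr\Lambda)]\le C_p\,tr\|M\|_2 .$$
Divide by $t$ and let $t\to0$. The factor $1/f_0$ in the vector field cancels the density of $\nu$. ∎

### B.3. The mean of the errors

*Proof of Theorem 3.2 i).* By Lemma B.2, $|\bar e|\le Cr$. We first show that
$$\|\eta_r*\bar e\|_2\le Cr^2. \tag{15}$$
Normalize $u$ to have integral zero. Put $g_0=\eta_r*\mathrm Eu$ and $g=\eta_r*g_0$. Since $\mathrm E\lambda=\nu$, (6) gives
$$\int a\nabla g\cdot\nabla\mathrm Eu=-\sum_{j,k}\int_0^1(1-s)\,\mathrm E\int f_0(z)\,\partial_{jk}g(z+se)\,e_je_k\,dz\,ds. \tag{16}$$
Let $M_0$ be the Hardy–Littlewood maximal function of $|\nabla g_0|$, so that $\|M_0\|_2\le C\|\nabla g_0\|_2$. For all $z'$ and $z_0$,
$$|\nabla g(z')|+r|\nabla^2g(z')|\le C(1+|z'-z_0|/r)^dM_0(z_0).$$
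Lemma B.3 therefore applies to
$$H(z,w)=f_0(z)\,\partial_kg(z+sw)\,w_jw_k,$$
with $M=CrM_0$ and $p=d+2$. The integrand on the right of (16) equals
$$(\partial_{z_j}H)(z,e)-\partial_jf_0(z)\,\partial_kg(z+se)\,e_je_k .$$
By Lemma B.2, the expected modulus of the last term is at most $Cr^2M_0(z)$. So the right side of (16) is at most $Cr^2\|\nabla g_0\|_2$ in modulus.

The left side of (16) equals $\int\nabla g_0\cdot\eta_r*(a\nabla\mathrm Eu)$. As $a$ is Lipschitz and $|\nabla\mathrm Eu|\le Cr$, we have $\eta_r*(a\nabla\mathrm Eu)=a\nabla g_0+O(r^2)$. Ellipticity gives $\|\nabla g_0\|_2\le Cr^2$. Similarly $\eta_r*\bar e=(\nabla Q)^{-1}\nabla g_0+O(r^2)$, and (15) follows.

Next we remove the mollifier. Put $\|\xi\|_*=\|\sup_{B(\cdot,r)}|\xi|\,\|_2$. Replacing $r$ by a fixed multiple changes this norm by at most a constant factor. For a smooth scalar function $\xi$,
$$\xi-\eta_r*\xi=\operatorname{div}\chi,\qquad \chi(z)=\int_0^1\!\!\int\eta_r(w)\,\xi(z-sw)\,w\,dw\,ds,$$
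and $\|\chi\|_*\le Cr\|\xi\|_*$. Lemma B.3 with $H(z,w)=\chi_j(z)w_k$, together with (15), gives
$$\Big|\int\xi\,\bar e_k\Big|\le Cr^2\|\xi\|_* .$$
By mollification, this extends to bounded measurable $\xi$.

Given a nonnegative $\xi_0\in L^2$, take $\xi(z)=\operatorname{sign}(\bar e_k(z))\operatorname{avg}_{B(Q(z),h)}\xi_0$. For $h\ge r$ we have $\|\xi\|_*\le C\|\xi_0\|_2$. The change of variables $z=F(x)$ and duality in $L^2$ complete the proof. ∎

*Proof of Theorem 3.2 ii).* In this proof, constants may depend on $\mu$. Let $e^0$ be the field obtained from the same $\lambda$ when $\mu$ is replaced by the uniform law. It is stationary and is the gradient of a periodic function, so $\mathrm Ee^0=0$.

Both $\mathrm{id}+e$ and $\mathrm{id}+e^0$ are transports from $\nu$ to $\lambda$. Integrate (8) for the uniform problem and optimize over $s$. This gives
$$\tfrac12\|e\|_2^2-\tfrac12\|e^0\|_2^2\ge c\|e-e^0\|_1^2 .$$
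The optimality of $F_\lambda$ gives $\|e-(Q-\mathrm{id})\|_2\le\|e^0-(Q-\mathrm{id})\|_2$. Combining the two inequalities and taking expectations,
$$\beta_n=\mathrm E\int(Q-\mathrm{id})\cdot(e-e^0)\ge c\,\big(\mathrm E\|e-e^0\|_1\big)^2 .$$
It remains to show that $\mathrm E\|e-e^0\|_1\ge cr$.

If the Hessian $\nabla Q$ were everywhere a multiple of the identity, it would be constant, and $\mu$ would be uniform. So there is a ball $U$ on which its extreme eigenvalues differ by at least $c>0$. Fix $z_0\in U$, and let $\theta,\theta'$ be orthonormal eigenvectors of $\nabla Q(z_0)$ for these eigenvalues $\sigma,\sigma'$. Put $\xi=\theta\cdot e^0$ and $z_1=z_0+Rr\theta'$.

Choose the constant $R$ so large that, by Lemma B.2, $|e^0(z_0)|$ and $|e^0(z_1)|$ are both less than $Rr/2$ with probability at least $3/4$. On this event, $z_0$ and $z_1$ are sent to two distinct reference points of $B(z_0,2Rr)$, and $\xi(z_1)-\xi(z_0)$ is the difference of their $\theta$-coordinates. Since $nr^d=1$, the expected number of pairs of reference points in this ball whose $\theta$-coordinates differ by less than $\delta r$ is at most $C_R\delta$. Consequently
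$$\mathrm E|\xi(z_1)-\xi(z_0)|\ge c_1r .$$

By convexity, the total variation of $e^0$ over a period is bounded by a constant. Stationarity then gives $\mathrm E|\xi(z)-\eta_{\delta r}*\xi(z)|\le C\delta r$ at every $z$. For a small fixed $\delta$, it follows that
$$\tfrac12c_1r\le\mathrm E\int_0^{Rr}\big|\partial_{\theta'}(\eta_{\delta r}*\xi)(z_0+s\theta')\big|\,ds .$$

Put $W=\nabla Q(z_0)e^0-\nabla Q\,e$. Both $e^0$ and $\nabla Q\,e$ are gradients. Hence, in the sense of distributions,
$$(\sigma-\sigma')\,\partial_{\theta'}\xi=\partial_{\theta'}(\theta\cdot W)-\partial_\theta(\theta'\cdot W).$$
Moving the derivatives onto the mollifier, we obtain
$$cr\le\mathrm E\operatorname{avg}_{B(z_0,2Rr)}|W|\le C\,\mathrm E\operatorname{avg}_{B(z_0,2Rr)}|e-e^0|+Cr^2 .$$
Integration over $z_0\in U$ finishes the proof. ∎

### B.4. The fluctuations of the errors

*Proof of Theorem 3.3.* *Step 1: reduction to the spacings.* Let $\omega$ be a $C$-Lipschitz function with $\omega(w)=w_j$ for $|w|\le h$ and $\omega(w)=0$ for $|w|\ge2h$. Put
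$$\phi_{x_0}(x,y)=J_h(x_0-x)\,\omega(y-F(x)),\qquad W(x_0)=\frac1n\sum_i\phi_{x_0}(X_i,Y_i).$$
By Lemma B.2, $W$ equals the statistic in the theorem outside an event of probability $O(n^{-p})$ for every $p$. Both are bounded by $Cn$, so it suffices to treat $W$.

The function $\phi_{x_0}$ is bounded by $Ch^{1-d}$ and is $Ch^{-d}$-Lipschitz in both variables. It vanishes unless $x$ and $y$ lie within $Ch$ of $x_0$ and $F(x_0)$ respectively. These properties and the assumptions on $(\mu,\nu)$ are symmetric in the two samples, up to constants. By independence of the samples,
$$\operatorname{Var}W\le\mathrm E\operatorname{Var}(W\mid V)+\mathrm E\operatorname{Var}(W\mid X),$$
so it suffices to bound the first term.

Fix $V$. For $p$ in the open simplex, let $\lambda=\sum_kp_k\delta_{V_k}$ and
$$\Phi_{x_0}(p)=\int\phi_{x_0}(x,F_\lambda(x))\,d\mu .$$
Split $W$ into the average of the $\zeta_i-\bar\zeta_i$ and the average of the $\bar\zeta_i$. Proposition 2.2 and Theorem 2.1 give
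$$\operatorname{Var}(W(x_0)\mid V)\le Ch^{2-d}/n+2\operatorname{Var}(\Phi_{x_0}(D)\mid V).$$
The uniform law on the simplex satisfies the Poincaré inequality (Shimakura, 1977; Stannat, 2000)
$$\operatorname{Var}\Phi(D)\le\frac1n\,\mathrm E\big[\mathcal V_D(\nabla\Phi(D))\big],\qquad \mathcal V_p(w)=\min_{t\in\mathbb R}\sum_kp_k(w_k-t)^2 .$$
Put $\rho=\|F_\lambda-F\|_\infty$ and $\Lambda=1+\rho/h$. Lemma B.2 gives $\mathrm E\Lambda^3\le C$. The theorem will therefore follow from the deterministic bound
$$\int\mathcal V_p(\nabla\Phi_{x_0}(p))\,dx_0\le C\Lambda^3v(h).$$

*Step 2: differentiation.* The map $F_\lambda$ is constant on the polytopes of a periodic tessellation of the form (2), for some prices $b$. For a face $\sigma$ of this tessellation, let $\ell_\sigma$ be the length of the jump of $F_\lambda$ across it. This jump is normal to $\sigma$. Identify $w\in\mathbb R^n$ with the function equal to $w_k$ on $C_k$, and let $[w]_\sigma$ be its jump. Summing over the faces in one period, define
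$$\mathcal E(w)=\sum_\sigma\frac{[w]_\sigma^2}{\ell_\sigma}\int_\sigma f .$$
We use the same letter for the associated bilinear form.

When the prices move in the direction $w$, the face $\sigma$ moves with normal speed $|[w]_\sigma|/\ell_\sigma$. Hence $b\mapsto p$ is continuously differentiable where all masses are positive, and its derivative is minus the matrix of $\mathcal E$ (compare Kitagawa, Mérigot and Thibert, 2019). This form is positive definite modulo constants. So $b\mapsto p$ is a diffeomorphism, modulo constants, onto the open simplex.

The derivative of $\Phi_{x_0}$ in the price direction $w$ is $-\mathcal E(\nabla\Phi_{x_0},w)$. It can also be computed from the motion of the faces, across which the integrand jumps by at most $Ch^{-d}\ell_\sigma$. With $B=B(x_0,Ch)$, this gives
$$|\mathcal E(\nabla\Phi_{x_0},w)|\le Ch^{-d}\sum_\sigma|[w]_\sigma|\,|\sigma\cap B| .$$
By (7), $\sum_\sigma\ell_\sigma|\sigma\cap B|=\Delta\varphi_\lambda(B)\le C\Lambda h^d$. The Cauchy–Schwarz inequality yields
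$$\mathcal E(\nabla\Phi_{x_0},w)^2\le C\Lambda h^{-d}\sum_\sigma\frac{[w]_\sigma^2}{\ell_\sigma}\,|\sigma\cap B| .$$
Integrating in $x_0$, or alternatively taking $w=\nabla\Phi_{x_0}$, we get
$$\int\mathcal E(\nabla\Phi_{x_0},w)^2dx_0\le C\Lambda\,\mathcal E(w),\qquad \mathcal E(\nabla\Phi_{x_0})\le C\Lambda h^{-d}.$$

*Step 3: eigenvalues.* Let $\theta$ be a unit vector, $t>0$, and $\mathbf n_\sigma$ the unit normal of $\sigma$. Along the segment from $x$ to $x+t\theta$, the function $\theta\cdot F_\lambda$ increases by $\ell_\sigma|\theta\cdot\mathbf n_\sigma|$ at each face crossed. Its total increase is at most $Ct+2\rho$. So, for almost every $x$,
$$|w(x+t\theta)-w(x)|^2\le C(t+\rho)\sum_{\sigma\text{ crossed}}\frac{[w]_\sigma^2}{\ell_\sigma|\theta\cdot\mathbf n_\sigma|}.$$
The points $x$ whose segment crosses $\sigma$ have measure $t|\theta\cdot\mathbf n_\sigma||\sigma|$, counted with multiplicity. Therefore
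$$\|w(\cdot+t\theta)-w\|_2^2\le Ct(t+\rho)\,\mathcal E(w). \tag{17}$$

Cut $\mathbb T$ into $m^d$ equal cubes. If $w$ has the same mean on all of them, (17) gives $\mathcal V_p(w)\le C(m^{-2}+\rho^2)\mathcal E(w)$. This requirement imposes at most $m^d-1$ linear constraints.

Choose an $\mathcal E$-orthonormal basis $w^1,\dots,w^{n-1}$ of $\mathbb R^n$ modulo constants that diagonalizes $\mathcal V_p$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. The min-max principle gives
$$\gamma_k\le C(k^{-2/d}+\rho^2).$$

*Step 4: summation.* Put $t_k=\int\mathcal E(\nabla\Phi_{x_0},w^k)^2dx_0$. By Step 2, $t_k\le C\Lambda$ and $\sum_kt_k\le C\Lambda h^{-d}$. Hence
$$\int\mathcal V_p(\nabla\Phi_{x_0})\,dx_0=\sum_k\gamma_kt_k\le C\Lambda\sum_{k\le h^{-d}}k^{-2/d}+C\Lambda(h^2+\rho^2)h^{-d}\le C\Lambda^3v(h).$$
This is the bound required in Step 1. ∎

### B.5. The risk bounds

*Proof of Theorem 3.4.* Put $\tau=F-\mathrm{id}$ and $s_0(x)=n^{-1}\sum_iK_h(x-X_i)$. Let $N=N_1+N_2$, where
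$$N_1(x)=\frac1n\sum_iK_h(x-X_i)(\tau(X_i)-\tau(x)),\qquad N_2(x)=\frac1n\sum_iK_h(x-X_i)\,\epsilon_i .$$
Let $\Omega$ be the event on which $s_0\ge1/(4L)$ everywhere, every ball of radius $h$ contains at most $Cnh^d$ observations, and $\max_i|\epsilon_i|\le h$. We have $nh^d\ge\log^2n$. Bernstein's inequality on a net of polynomial size, together with Lemma B.2, shows that $\mathrm P(\Omega^c)=O(n^{-p})$ for every $p$. All the quantities below are bounded by a power of $n$, so $\Omega^c$ is negligible.

On $\Omega$ we have $\hat F_h-F=N/s_0$, $s_0\le C$ and $|\nabla s_0|\le C/h$. Hence, on $\Omega$,
$$|\hat F_h-F|\asymp|N|,\qquad |\nabla\hat F_h-\nabla F|\le C\big(|\nabla N|+|N|/h\big)\le C. \tag{18}$$

i) For each $x$,
$$(\tau(x')-\tau(x))f(x')=P_x(x'-x)+O(|x'-x|^\alpha),$$
where $P_x$ is a polynomial of degree less than $\alpha$ with $P_x(0)=0$ and $\nabla P_x(0)=f(x)\nabla\tau(x)$. The moment conditions on $K$ give $|\mathrm EN_1|+h|\mathrm E\nabla N_1|\le Ch^\alpha$. Both $N_1$ and $h\nabla N_1$ are averages of i.i.d. terms, and their variances are at most $Ch^{2-d}/n$.

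Next, $\mathrm EN_2=K_h*(f\,(m_n-F))$. By Theorem 3.2 i), $\|\mathrm EN_2\|_2+h\|\mathrm E\nabla N_2\|_2\le Cr^2$. Theorem 3.3, applied to $K$ and to its partial derivatives, bounds the integrated variances of $N_2$ and $h\nabla N_2$ by $Cv(h)/n$. Now use (18).

ii) Here $\tau(x)=(4\pi)^{-1}\sin(2\pi x_1)\,\theta_1$. Thus $K_h*\tau=k\tau$, where $k$ is a value of $\widehat K$, so that $k\le1$. Also $\int|\tau|^2f=\int|\tau|^2K_h*f=\|\tau\|_2^2$. It follows that
$$-\int\tau\cdot\mathrm EN=(1-k)\|\tau\|_2^2+k\beta_n=\beta_n+(1-k)\big(\|\tau\|_2^2-\beta_n\big).$$
By Theorem 3.2, $cn^{-2/d}\le\beta_n\le\|\tau\|_2^2$ for large $n$. Hence $\mathrm E\|N\|_2^2\ge\|\mathrm EN\|_2^2\ge cn^{-4/d}$, and (18) concludes the proof. ∎

*Proof of Corollary 3.5.* For the upper bound, take $h=n^{-1/(2\alpha+d-2)}$ in Theorem 3.4 i). The lower bound $n^{-4/d}$ is Theorem 3.4 ii).

The lower bound $n^{-2\alpha/(2\alpha+d-2)}$ holds for every estimator, by the bump construction of Hütter and Rigollet (2021). With $\nu$ uniform and the same $h$, add to $|x|^2/2$ the functions $\pm ch^{\alpha+1}\chi((x-x_k)/h)$, where $\chi$ is a smooth bump, on about $h^{-d}$ disjoint cubes. Changing one sign changes the law of the sample by a Kullback–Leibler divergence $O(c^2nh^{2\alpha-2+d})=O(c^2)$. It changes $F$ by a squared $L^2$ distance of order $h^{2\alpha+d}$. Assouad's lemma gives the bound $c'h^{2\alpha}$.

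The first term of the rate dominates exactly when $\alpha(d-4)\le2(d-2)$, and the estimator is then minimax. Otherwise, choose a non-integer $\alpha'\in(\alpha^*,\alpha)$. For positive $C^{\alpha'-1}$ densities on the torus, the smoothed plug-in estimator of Manole et al. (2024) has risk $O(n^{-2\alpha'/(2\alpha'+d-2)})$. This is $o(n^{-4/d})$, so (4) is not minimax. ∎

*Proof of Corollary 3.6.* By (18), $\nabla\hat F_h$ is bounded on $\Omega$. Hence $|\hat f-f|\le C|\nabla\hat F_h-\nabla F|$ on $\Omega$. Under the stated conditions $r^4\le Ch^{2\alpha}$, and Theorem 3.4 i) gives the result. ∎
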